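\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\rd}{\mathrm d}
\newcommand{\hh}{\mathsf h}
\newcommand{\ve}{\varepsilon}

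\title{\bf What a Secret Compression Matrix Hides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In compressed regression, a table of $n$ records with $p$ attributes is replaced by $m\ll n$ random linear combinations of its rows, and the coefficients are kept secret. We ask which part of the data this secrecy protects. For categorical records drawn from an arbitrary population, with $p=O(n)$ and $O(n)$ nats published per attribute, we determine the mutual information between the original and compressed tables up to $o(n^2)$. With public coefficients it is a minimum over linear subspaces, in which entropy is traded against dimension. With secret coefficients it is the same minimum, taken modulo the span of a sample of $n$ records. When no attribute is nearly determined by the preceding ones, the only effect of secrecy is to cap the leakage at what $(p-n)_+$ published attributes can carry. We deduce an all-or-nothing disclosure threshold for stationary attributes, and the exact worst-case information rate. The proof combines an interpolation over records with the Bogolyubov--Ruzsa lemma and a container theorem for subspaces, which we derive from the reverse Minkowski theorem.

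\medskip
\noindent{\bf Keywords:} compressed regression, privacy, matrix masking, mutual information, noncoherent channels, additive combinatorics, geometry of numbers.
\end{abstract}

\section{Introduction}

An organization that holds confidential records can share them for statistical use by publishing a few random averages in their place. Zhou, Lafferty and Wasserman \cite{ZLW} showed that the lasso can be run on such data, and proposed to measure the loss of privacy by the mutual information between the original and published tables. Their protocol keeps the averaging weights secret, but their privacy bounds are obtained by handing the weights to the attacker. In this paper we determine what is gained by withholding them.

The data form an $n\times p$ matrix $X$. Its rows are independent copies of a random record $x$, whose attributes take values in a fixed finite set $\cA$ of integers. The attributes may depend on one another in any way, so one of them can be a response. The published matrix is
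\begin{equation}\label{eq:model}
Z=\Phi X+\gamma\Delta ,
\end{equation}
where $\Phi$ is $m\times n$ with $N(0,1/n)$ entries, $\Delta$ is $m\times p$ with $N(0,1)$ entries, and these entries are independent of each other and of $X$. The quantity
\[
B=m\log(1/\gamma)
\]
is roughly the number of nats published per attribute.

When $B+m=o(n)$, the bound of \cite{ZLW} shows that a vanishing amount is leaked per entry, whether or not $\Phi$ is secret. Their regression theory concerns the opposite extreme, $\gamma=0$. We study the range $B\asymp n$ that connects the two. Knowledge of $\Phi$ is worth at most about $nB$ nats, so it can affect the leakage per entry only if $p=O(n)$.

Our main result is stated below without its technical conditions. Here $H(x\bmod V)$ is the entropy of the coset $x+V$, and $\spn X$ is the row space of $X$.

\medskip
\noindent{\bf Leakage (Theorem~\ref{thm:main}):}
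{\sl For every population, up to an error $o(n^2)$,
\begin{align*}
I(X;Z\mid\Phi)&=\min_{V\subseteq\R^p}\big\{\,nH(x\bmod V)+B\dim V\,\big\},\\
I(X;Z)&=\E\min_{V\supseteq\spn X}\big\{\,nH(x\bmod V)+B\dim(V/\spn X)\,\big\},
\end{align*}
where $V$ ranges over linear subspaces and $x$ is a new record, independent of $X$.}
\medskip

Thus secrecy hides the directions spanned by a sample of $n$ records. The second formula is the first one, evaluated in the quotient by that span. For a large class of populations the effect takes a simple form.

\medskip
\noindent{\bf Value of secrecy (Theorem~\ref{thm:cap}):}
{\sl If no attribute is nearly determined by the preceding ones, then
\[
I(X;Z)=\min\big\{\,I(X;Z\mid\Phi),\ (p-n)_+B\,\big\}+o(n^2).
\]}

If in addition the attributes form a stationary sequence with entropy rate $\bar H$, and $p/n$ tends to a limit greater than one, there is a threshold at $B=np\bar H/(p-n)$. Below it, $Z$ carries a vanishing fraction of the information in any one record. Above it, $Z$ carries all but a vanishing fraction of the information in the table. Our last result evaluates the worst-case rate introduced in \cite{ZLW}.

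\medskip
\noindent{\bf Information rate (Proposition~\ref{prop:rate}):}
{\sl If $0\in\cA$, $H_0=\log|\cA|$ and $p\asymp n$, then
\[
\sup\frac{I(X;Z)}{np}=\min\Big\{H_0,\ \frac{H_0\,pB}{n(H_0p+B)}\Big\}+o(1),
\]
where the supremum is over all distributions on $\cA^{n\times p}$.}
\medskip

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:main} states the main theorem and proves it from three auxiliary results. Sections~\ref{sec:cap} and~\ref{sec:rate} derive its consequences. The auxiliary results are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} discusses what remains open.

\section{Background and Related Work}\label{sec:background}

The model \eqref{eq:model} has close relatives in privacy, source coding and cryptography. We describe the nearest results in each area.

\subsection{Privacy and Noncoherent Channels}

As noted in \cite{ZLW}, \eqref{eq:model} is the multiple-antenna channel of Marzetta and Hochwald \cite{MH}. Zheng and Tse \cite{ZT} showed that at high precision such a channel conveys the row space of its input. The count of $p-n$ degrees of freedom per received row comes from this geometry, and Song \cite{Song} uses it to study leakage to an eavesdropper. In those works the dimensions are fixed and the inputs are continuous. Here the dimensions grow, and the entropy of discrete data competes with the precision.

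A separate line of work establishes differential privacy for Gaussian compression when $X$ is well conditioned or enough noise is added \cite{BBDS,SKD}. Hu et al.\ \cite{Hu} show that a related noiseless mechanism is not differentially private for matrix queries. These results concern neighboring data sets, and do not determine how much of the table is revealed.

\subsection{Distributed Source Coding}

When $\Phi$ is public, each column of $X$ is compressed separately, as in Slepian--Wolf coding \cite{SW}; Dey, Jaggi and Langberg \cite{DJL} treat real-valued encoders. All columns are compressed by the same matrix, so the receiver also holds the compressed form of every linear combination of columns. This is the observation of K\"orner and Marton \cite{KM}. For a fixed number of sources over a finite field, Lalitha et al.\ \cite{Lalitha} describe the combinations that can be decoded by a chain of subspaces. Their work is the closest precedent for our public formula.

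With $p$ fixed, one can take a union bound over subspaces. With $p\asymp n$, the possible records can span $e^{\Theta(n^2)}$ subspaces, and the cost of that bound is as large as the quantity being computed.

\subsection{Hidden Subset Sums and Matrix Factorization}

With $m=1$, binary data and modular arithmetic, recovering $X$ from $\Phi X$ is the hidden subset sum problem. It arose from a generator of Boyko, Peinado and Venkatesan \cite{BPV}, and has been attacked by lattice reduction when the modulus is large \cite{NS,CG,NW}. For independent, identically distributed entries, our threshold is the point where the $pB$ published nats equal the entropy of $X$ plus $nB$. Counting bounds of this type are familiar in matrix factorization \cite{KKMSZ}, and all-or-nothing transitions are known for sparse regression with a public design \cite{RXZ}. We know of no earlier formula for the leakage of correlated categorical records when $p$ is proportional to $n$, with $\Phi$ either public or secret.

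\section{Leakage is a Minimum over Subspaces}\label{sec:main}

Fix $\kappa\ge1$ and a set of integers $\cA\subseteq\{-A,\dots,A\}$ with $|\cA|\ge 2$. We assume throughout that $n$ is large and
\begin{equation}\label{eq:regime}
p\le\kappa n,\qquad 1\le m\le\frac{\kappa n}{\log^3n},\qquad 0<\gamma\le1,\qquad B=m\log\frac1\gamma\le\kappa n .
\end{equation}
Logarithms are natural. Implied constants depend only on $A$ and $\kappa$ unless stated otherwise. Records are row vectors $x_1,\dots,x_n$, and $X_{\le\ell}$ and $X_{>\ell}$ denote the first $\ell$ records and the remaining ones. We write $\spn\cdot$ for the span of a set of vectors, or of the rows of a matrix.

\begin{definition}[Subspace cost]
For a random record $x\in\cA^p$ and a subspace $V\subseteq\R^p$, let $\rho(V)=H(x\bmod V)$. For a subspace $W$, let
\[
\cL_\ell(W)=\min_{V\supseteq W}\{\ell\rho(V)+B\dim(V/W)\},\qquad
\cK_\ell(W)=\cL_\ell(W)+B\dim W .
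\]
\end{definition}

The function $\rho$ is nonincreasing and takes finitely many values. It is also submodular: $\rho(V\cap V')+\rho(V+V')\le\rho(V)+\rho(V')$. Indeed, the cosets modulo $V$ and $V'$ together determine the coset modulo $V\cap V'$, and each determines the coset modulo $V+V'$.

The theorem allows the attacker to know $n-\ell$ of the records in advance.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. Let the rows of $X$ be independent copies of any random vector $x\in\cA^p$, and let $0\le\ell\le n$. Then
\begin{align}
I(X_{\le\ell};Z\mid X_{>\ell},\Phi)&=\cL_\ell(\{0\})+O\big(n^2\log^{-1/30}n\big),\label{eq:public}\\
I(X_{\le\ell};Z\mid X_{>\ell})&=\E\,\cL_\ell(\spn X)+O\big(n^2\log^{-1/30}n\big).\label{eq:secret}
\end{align}
\end{theorem}

\subsection{Outline of Proof for Theorem~\ref{thm:main}}

The main work is the lower bound. We first replace $Z$ by random linear measurements of the records over a large prime field. We then show that, after a few extra measurements, the attacker's uncertainty is described by a subspace $G$. The records are almost known modulo $G$, and a new measurement is almost uniform along $G$.

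This gives a tradeoff. If $G$ is small, much has been learned about each record. If $G$ is large, the next measurement has high entropy. We increase the number of unknown records and the number of measurements in proportion, and add up the two kinds of increment. The summation resembles the area theorems of coding theory \cite{MMU}.

The difficulty is that $G$ depends on the data, and may itself encode $\Theta(n^2)$ nats about them. We replace it by a subspace from a fixed family of size $e^{o(n^2)}$, computed with a block of records left out. The same family gives the upper bound.

To treat both formulas at once, let $\spn X_*$ be $\{0\}$ in the public case \eqref{eq:public} and $\spn X$ in the secret case \eqref{eq:secret}. Conditioning variables in square brackets are present only in the public case.

\subsection{Reduction, Pinning and Containers}

Choose a prime $q$ with $\log^2n\le\log q\le\log^2n+1$, and let a bar denote reduction modulo $q$. Put
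\[
\omega=(\log n)^{1/10},\qquad M=m\left\lfloor\frac{\log(1/\gamma)}{\log q}\right\rfloor .
\]
Then $B-m\log q\le M\log q\le B$. In particular $M=O(n/\log^2n)$ and $M\log q=B-O(n/\log n)$.

The first lemma contains everything that we need about Gaussian variables.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $X$ have any distribution on $\cA^{n\times p}$. The following hold up to additive errors $O(n^2/\log n)$.
\begin{enumerate}
\item[(a)] For a fixed subspace $V$,
\[
I(X_{\le\ell};Z\mid X_{>\ell},\Phi)\le H(X_{\le\ell}\bmod V)+B\dim V .
\]
\item[(b)] Let $\Theta$ take finitely many values, with $(X,\Theta)$ independent of $(\Phi,\Delta)$. If a subspace $V\supseteq\spn X$ is determined by $(\Theta,X_{>\ell})$, then
\[
I(X_{\le\ell};Z\mid X_{>\ell})\le H(\Theta)+B\,\E\dim(V/\spn X).
\]
\item[(c)] If $\Psi$ is uniform on $\F_q^{M\times n}$ and independent of $X$, then
\[
I(X_{\le\ell};Z\mid X_{>\ell},[\Phi])\ge H(\Psi\bar X\mid X_{>\ell},[\Psi])-B\,\E\dim\spn X_* .
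\]
\end{enumerate}
\end{lemma}

The next result produces the subspace $G$. It is useful whenever one random measurement says little about the next. Revealing a few extra observations to bring this about is a standard device, known as pinning \cite{Montanari}.

\begin{proposition}[Pinning]\label{prop:pin}
Let $Y$ be a random $N\times p$ matrix over $\F_q$ with rows $y_i$, and let $\cS$ take finitely many values. Let $\chi,\psi$ be uniform on $\F_q^N$, independent of each other and of $(Y,\cS)$. Put
\[
\cT=(\cS,\chi,\chi Y),\qquad a(\cdot)=H(\psi Y\mid\psi,\cdot\,),\qquad
\ve=C\big(1+a(\cS)-a(\cT)\big)n^{6/7}\log q,
\]
for a sufficiently large constant $C$. There is a subspace $G\subseteq\F_q^p$, determined by $\cT$, such that
\begin{enumerate}
\item[(i)] $\big|a(\cT)-\E\log|G|\big|\le\ve$ and $H(\psi Y\bmod G\mid\psi,\cT)\le\ve$;
\item[(ii)] $H(y_i\bmod G\mid\cT)\le2\ve$ for every $i$;
\item[(iii)] $H(\psi Y\mid\cT)\ge\E\log|G+\spn Y|-2\ve$.
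\end{enumerate}
\end{proposition}

The third result is deterministic. It says that the bounded integer points of any subspace lie in few cosets of a subspace that has a short description and is nearly contained in the given one. Let $\cD=\{-2A,\dots,2A\}^p$, which contains all records and their differences.

\begin{theorem}[Containers]\label{thm:container}
There is a family $\cF$ of subspaces of $\R^p$ with $\log|\cF|=O(n^2/\omega^7)$, and a map $G\mapsto U(G)$ from subspaces of $\F_q^p$ to $\cF$, with the following properties.
\begin{enumerate}
\item[(a)] For every $E\subseteq\cD$, \ $\dim(U(G)+\spn E)\le\dim(G+\spn{\bar E})+O(n/\omega)$.
\item[(b)] For every subspace $G'\subseteq\F_q^p$, the set $\{v\in\cD:\bar v\in G'\}$ meets at most
\[
\exp\big\{\omega^4\dim\big((G+G')/G\big)+O(n/\omega)\big\}
\]
cosets of $U(G)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:container}
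For every subspace $V\subseteq\R^p$ there is $U\in\cF$ with
\[
\dim(U+V)\le\dim V+O(n/\omega),\qquad \rho(U)\le\rho(V)+O(n/\omega).
\]
\end{corollary}

\begin{proof}
Let $E=V\cap\cD$, $G=\spn{\bar E}$ and $U=U(G)$. Since $\dim G\le\dim\spn E$, property (a) gives $\dim((U+\spn E)/\spn E)=O(n/\omega)$. The first claim follows because $\spn E\subseteq V$. By (b) with $G'=G$, the points of $\cA^p$ in any one coset of $V$ meet $e^{O(n/\omega)}$ cosets of $U$. This gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent{\bf The upper bound.}
In the public case this is Lemma~\ref{lem:reduction}(a). For the secret case, let $f(V)=\ell\rho(V)+B\dim V$. Suppose that $W\subseteq W'$, and that $V$ and $V'$ minimize $f$ among subspaces containing $W$ and $W'$ respectively. By submodularity,
\[
f(V+V')\le f(V')+f(V)-f(V\cap V')\le f(V').
\]
Hence there is a largest minimizer $V(W)$, and it increases with $W$; this is the argument of Topkis \cite{Topkis}.

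Extend the sample to an infinite i.i.d.\ sequence, independent of $(\Phi,\Delta)$. Put $V_N=V(\spn{x_1,\dots,x_N})$ and $b=\lceil n\omega^{-2/3}\rceil$. The sequence $\E\rho(V_N)$ is nonincreasing and is $O(n)$. So among the $\lceil\omega^{1/3}\rceil$ integers following $\lceil n/b\rceil$ there is a $J$ such that $N=Jb$ satisfies
\[
\E\rho(V_{N-b})\le\E\rho(V_N)+O(n\omega^{-1/3}).
\]
Note that $J=O(\omega^{2/3})$ and $0\le N-n=O(n\omega^{-1/3})$.

Split the first $N$ records into $J$ blocks of size $b$. Let $V^{(j)}\subseteq V_N$ be the value of $V(\cdot)$ on the span of the records outside block $j$. Let $U_j$ be the subspace that Corollary~\ref{cor:container} assigns to $V^{(j)}$, so that $U_j$ is independent of block $j$. Set
\[
U=U_1+\dots+U_J,\qquad\Theta=(U_1,\dots,U_J,\ X_{\le\ell}\bmod U).
\]
If record $i$ lies in block $j$, then
\[
H(x_i\bmod U\mid U_1,\dots,U_J)\le H(x_i\bmod U_j\mid U_j)=\E\rho(U_j)\le\E\rho(V_{N-b})+O(n/\omega).
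\]
Adding $J\log|\cF|$ for the subspaces themselves gives $H(\Theta)\le\ell\,\E\rho(V_N)+O(n^2\omega^{-1/3})$. Moreover,
\[
\dim(U+\spn X)\le\dim(U+V_N)\le\dim V_N+O(Jn/\omega).
\]
The subspace $U+\spn X$ is determined by $(\Theta,X_{>\ell})$, so Lemma~\ref{lem:reduction}(b) gives
\[
I(X_{\le\ell};Z\mid X_{>\ell})\le\E f(V_N)-B\,\E\dim\spn X+O(n^2\omega^{-1/3}).
\]
Finally, adjoining the $N-n$ extra records to $V_n$ shows that $f(V_N)\le\cK_\ell(\spn X)+B(N-n)$. This proves the upper bound in \eqref{eq:secret}.

\medskip
\noindent{\bf The lower bound.}
Write $\cK=\E\,\cK_\ell(\spn X_*)$, and note that $\cK\le pB$. By Lemma~\ref{lem:reduction}(c), it is enough to prove
\begin{equation}\label{eq:goal}
H(\Psi\bar X\mid X_{>\ell},[\Psi])\ge\cK-O(n^2/\omega).
\end{equation}
If $M=0$, then $pB=O(n^2/\log n)$ and there is nothing to prove. Assume $M\ge1$. Then $M\ge m$, so $B\le2M\log q$.

We use a family of auxiliary experiments. The experiment with parameters $(h,d,j,L)$ has $h+d$ i.i.d.\ records, whose reductions form a matrix $Y$, and independent uniform vectors $\psi_1,\dots,\psi_j,\chi_1,\dots,\chi_L\in\F_q^{h+d}$. The \emph{view} $\cT(h,d,j,L)$ consists of
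\begin{itemize}
\item the products $\psi_1Y,\dots,\psi_jY$ and $\chi_1Y,\dots,\chi_LY$;
\item the last $d$ records and the vectors $\chi_1,\dots,\chi_L$;
\item in the public case, the vectors $\psi_1,\dots,\psi_j$.
\end{itemize}
Let $a(h,d,j,L)\in[0,p\log q]$ be the value of $a(\cdot)$ on this view. For $L\ge1$, Proposition~\ref{prop:pin} applies with $\cS=\cT(h,d,j,L-1)$, and we call its error term $\ve(h,d,j,L)$. Put
\[
k=\lceil n/\omega^6\rceil,\qquad s_0=\lceil\omega^5\rceil,\qquad L_0=\lceil n^{0.95}\rceil .
\]
The differences in $L$ telescope, so for all $h,d,j$,
\begin{equation}\label{eq:avgL}
\frac1{L_0}\sum_{L=1}^{L_0}\ve(h,d,j,L)\le C\Big(1+\frac{p\log q}{L_0}\Big)n^{6/7}\log q=O(n^{0.92}).
\end{equation}

Fix $1\le s\le s_0$ and $1\le L\le L_0$; we will average over both at the end. Take $N=n+(s+1)k$ records, and for $0\le j\le M$ put
\[
\ell_j=\lfloor j\ell/M\rfloor,\qquad h_j=sk+\ell_j,\qquad d_j=n-\ell_j,
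\]
so that $N=h_j+k+d_j$. Write $\cT_{h,j}=\cT(h,N-h,j,L)$. Let $F(h,j)$ be the conditional entropy of the $j+L$ products in this view, given the rest of the view. With $u_j(h)=H(x_h\mid\cT_{h,j})$, the chain rule gives
\begin{align}
F(h,j)-F(h-1,j)&=H(x)-u_j(h),\label{eq:inc1}\\
F(h_j,j+1)-F(h_j,j)&=H(\psi Y\mid\cT_{h_j,j},[\psi])=:r_j .\label{eq:inc2}
\end{align}
The function $u_j$ is nondecreasing, because $u_j(h-1)\le H(x_{h-1}\mid\cT_{h,j})=u_j(h)$ by exchangeability.

For a given $j$, the superscripts $+$ and $\circ$ refer to the parameters $(h_j+k,d_j,j,L)$ and $(h_j,d_j,j,L)$. Let
\[
e_j=\frac{a^+-a^\circ}{\log q}+\ve^++\ve^\circ .
\]
The following claim is the tradeoff described in the outline.

\begin{claim}\label{claim:step}
For $1\le j<M$ we have $e_j\ge0$ and
\[
\ell\big(H(x)-u_j(h_j)\big)+Mr_j\ge\cK-O(n^2/\omega+n\omega^4e_j).
\]
\end{claim}

\begin{proof}
Let $R=\{h_j+1,\dots,h_j+k\}$ and $\cT^+=\cT_{h_j+k,j}$. Deleting the records in $R$, and the corresponding coordinates of all coefficient vectors, gives a copy of the $\circ$ experiment. Call its records $X^\circ$ and its view $\cT^\circ$.

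Let $\cT^-$ consist of $\cT^\circ$ together with the deleted records and coefficients. Then $\cT^-$ determines both $\cT^+$ and $\cT_{h_j,j}$. The deleted variables are independent of $(X^\circ,\cT^\circ)$, so $a(\cT^-)=a^\circ$. In particular $a^\circ\le a^+$, which gives $e_j\ge0$.

Let $G^+$ and $G^\circ$ be the subspaces from Proposition~\ref{prop:pin}, and put $U=U(G^\circ)$. Then $U$ is independent of the records in $R$.

\emph{Comparing the subspaces.} A vector is determined modulo $G^+\cap G^\circ$ by its residues modulo $G^+$ and $G^\circ$. Part (i) of Proposition~\ref{prop:pin} therefore gives
\[
a^\circ=H(\psi Y\mid\psi,\cT^-)\le\ve^++\ve^\circ+\E\log|G^+\cap G^\circ| .
\]
It also gives $\E\log|G^+|\le a^++\ve^+$. Subtracting,
\begin{equation}\label{eq:close}
\E\dim\big((G^++G^\circ)/G^\circ\big)\le\frac{a^+-a^\circ+2\ve^++\ve^\circ}{\log q}\le e_j .
\end{equation}

\emph{The record increment.} Let $i\in R$. To specify $x_i\bmod U$, first specify $\bar x_i\bmod G^+$, and then one of the cosets counted in Theorem~\ref{thm:container}(b) with $G=G^\circ$ and $G'=G^+$. By Proposition~\ref{prop:pin}(ii) and \eqref{eq:close},
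\[
H(x_i\bmod U\mid\cT^+,U)\le2\ve^++\omega^4e_j+O(n/\omega).
\]
Since $U$ is independent of $x_i$, we also have $H(x_i\mid x_i\bmod U,\,U)=H(x)-\E\rho(U)$. By monotonicity of $u_j$ and the chain rule,
\[
k\,u_j(h_j)\le\sum_{i\in R}u_j(i)=H\big((x_i)_{i\in R}\mid\cT^+\big)\le\log|\cF|+\sum_{i\in R}H(x_i\mid\cT^+,U).
\]
As $\log|\cF|/k=O(n/\omega)$, these estimates yield
\begin{equation}\label{eq:record}
H(x)-u_j(h_j)\ge\E\rho(U)-O(n/\omega+\omega^4e_j).
\end{equation}

\emph{The measurement increment.} In \eqref{eq:inc2}, condition further on $\cT^-$ and on the coordinates of $\psi$ in $R$. This leaves the entropy of a new measurement in the $\circ$ experiment. Apply Proposition~\ref{prop:pin}(i) in the public case, or (iii) in the secret case, and then Theorem~\ref{thm:container}(a). We obtain
\begin{equation}\label{eq:row}
r_j\ge\big(\E\dim(U+\spn{X^\circ}_*)-O(n/\omega)\big)\log q-2\ve^\circ .
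\end{equation}

The matrix $X^\circ$ has at least $n$ rows. Since $\rho$ is nonincreasing, every outcome satisfies
\[
\ell\rho(U)+B\dim(U+\spn{X^\circ}_*)\ge\cK_\ell(\spn{X^\circ_{\le n}}_*),
\]
and the right side has mean $\cK$. Now add $\ell$ times \eqref{eq:record} to $M$ times \eqref{eq:row}, and use $M\log q=B-O(n/\log n)$.
\end{proof}

By \eqref{eq:inc1}, monotonicity of $u_j$, and the bound $h_j-h_{j-1}\ge\ell/M-1$,
\[
F(h_j,j)-F(h_{j-1},j)\ge\frac\ell M\big(H(x)-u_j(h_j)\big)-O(n).
\]
Add \eqref{eq:inc2}, sum over $1\le j<M$, and apply Claim~\ref{claim:step}. The terms $Mn$ and $\cK/M\le2p\log q$ are both $O(n^2/\omega)$, so
\begin{equation}\label{eq:sum}
F(h_{M-1},M)\ge\cK-O\Big(\frac{n^2}\omega+\frac{n\omega^4}M\sum_{j=1}^{M-1}e_j\Big).
\end{equation}

We next compare the left side with the entropy in \eqref{eq:goal}. The products $\chi_iY$ contribute at most $L_0p\log q=O(n^2/\omega)$. The first $N-n=O(n/\omega)$ records, with their coefficients in $\psi_1,\dots,\psi_M$, have entropy at most $(N-n)(H(x)+M\log q)=O(n^2/\omega)$. Of the remaining $n$ records, the last $n-\ell$ belong to the view. Thus
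\[
F(h_{M-1},M)\le H(\Psi\bar X\mid X_{>\ell},[\Psi])+O(n^2/\omega).
\]

It remains to average \eqref{eq:sum} over $s$ and $L$. For fixed $j$ and $L$, the differences
\[
a^+-a^\circ=a\big((s+1)k+\ell_j,d_j,j,L\big)-a\big(sk+\ell_j,d_j,j,L\big)
\]
telescope in $s$, with sum at most $p\log q$. Together with \eqref{eq:avgL}, this shows that each $e_j$ has average $O(n/\omega^5)$. Inequality \eqref{eq:goal} follows, and with it the theorem. \qed

\section{Secrecy Caps the Leakage}\label{sec:cap}

We now evaluate the secret formula for populations in which every attribute retains some randomness. The correlations are otherwise unrestricted.

\begin{definition}[Diffuse population]
A record $x=(x^{(1)},\dots,x^{(p)})$ is $c$-\emph{diffuse}, for $c>0$, if for each $j$ every value of $x^{(j)}$ has conditional probability at most $e^{-c}$ given $x^{(1)},\dots,x^{(j-1)}$.
\end{definition}

We use an observation of Odlyzko \cite{Odlyzko}. The orthogonal complement of a subspace $V$ has a basis whose last nonzero coordinates lie at distinct positions. These positions form a set $T$ of size $p-\dim V$. Exposing the attributes in order gives
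\begin{equation}\label{eq:echelon}
\mathbb P(x\in V)\le e^{-c(p-\dim V)},\qquad
\rho(V)\ge\sum_{j\in T}H\big(x^{(j)}\mid x^{(1)},\dots,x^{(j-1)}\big).
\end{equation}

\begin{theorem}\label{thm:cap}
In the setting of Theorem~\ref{thm:main}, suppose that $x$ is $c$-diffuse. Then, with an implied constant that also depends on $c$,
\[
I(X_{\le\ell};Z\mid X_{>\ell})=\min\big\{I(X_{\le\ell};Z\mid X_{>\ell},\Phi),\ (p-n)_+B\big\}+O\big(n^2\log^{-1/30}n\big).
\]
\end{theorem}

\begin{proof}
Put $\delta=n/\omega$. For a fixed subspace $U$, consider the inequality
\begin{equation}\label{eq:transverse}
\dim(U+\spn X)\ge\min\{p,\dim U+n\}-\delta .
\end{equation}
If it fails, then more than $\delta$ records lie in the span of $U$ and their predecessors, and each of these spans has codimension greater than $\delta$. By \eqref{eq:echelon}, this has probability at most $2^ne^{-c\delta^2}$. Since $\log|\cF|=o(\delta^2)$, inequality \eqref{eq:transverse} holds for all $U\in\cF$ and for $U=\{0\}$ with probability $1-O(1/n)$.

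On that event, take any $V\supseteq\spn X$, and let $U$ be given by Corollary~\ref{cor:container}. Up to errors $O(n^2/\omega)$,
\[
\ell\rho(V)+B\dim V\ge\ell\rho(U)+B\min\{p,\dim U+n\}\ge\min\{pB,\ \cL_\ell(\{0\})+nB\}.
\]
Conversely, $\cK_\ell(\spn X)$ is at most the right side: take $V=\R^p$, or add $\spn X$ to a minimizer for $\cL_\ell(\{0\})$. Subtracting $B\dim\spn X=B\min\{p,n\}+O(n^2/\omega)$ gives
\[
\cL_\ell(\spn X)=\min\{\cL_\ell(\{0\}),\ (p-n)_+B\}+O(n^2/\omega).
\]
The exceptional event contributes $O(n)$ to the mean. Now apply Theorem~\ref{thm:main}.
\end{proof}

The next corollary covers, for example, stationary Markov chains with positive transition probabilities. These are categorical analogues of the Toeplitz designs used in \cite{ZLW}.

\begin{corollary}[All or nothing]\label{cor:aon}
Assume \eqref{eq:regime}. Let $x$ consist of the first $p$ terms of a fixed stationary $c$-diffuse sequence with entropy rate $\bar H$. Then
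\[
I(X_{\le\ell};Z\mid X_{>\ell})=\min\{\ell p\bar H,\ (p-n)_+B\}+o(n^2).
\]
Suppose also that $p/n\to\alpha>1$ and $B/n\to\beta$, and put $\beta^*=\alpha\bar H/(\alpha-1)$.
\begin{enumerate}
\item[(a)] If $\beta<\beta^*$, then $I(x_1;Z)/H(x_1)\to0$.
\item[(b)] If $\beta>\beta^*$, then $I(X;Z)/H(X)\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:echelon} we have $\rho(V)\ge(p-\dim V)\bar H$, while $\rho(\{0\})=p\bar H+o(n)$. Hence $\cL_\ell(\{0\})=p\min\{\ell\bar H,B\}+o(n^2)$, and Theorems~\ref{thm:main} and~\ref{thm:cap} give the formula. Taking $\ell=n$ proves (b).

For (a), take $\ell=\lceil n\beta/\beta^*\rceil$. The formula gives
\[
I(X_{>\ell};Z)=I(X;Z)-I(X_{\le\ell};Z\mid X_{>\ell})=o(n^2).
\]
By independence and symmetry of the records, the left side is at least $(n-\ell)I(x_1;Z)$. Here $n-\ell\asymp n$ and $H(x_1)\ge cp$.
\end{proof}

The same argument places the threshold at $\beta=\bar H$ when $\Phi$ is public. For these populations, secrecy multiplies the number of digits that can be published before disclosure by $p/(p-n)$.

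\begin{remark}
Without diffuseness, secrecy can give more than the cap. Take $p=2n$ and $B=n$. Let $x$ be uniform on $\{0,1\}^p$ with probability $1/2$, and a uniformly chosen coordinate vector otherwise. Then $\rho(V)\ge\frac12(p-\dim V)\log2$, so the public leakage is $(1+o(1))n^2\log2$. This is below the cap $n^2$. However, $\spn X$ contains a fraction $1-e^{-1/4}+o(1)$ of the coordinate vectors on average. Taking $V=\spn X$ in \eqref{eq:secret} bounds the secret leakage by $(e^{-1/4}+o(1))n^2\log2$. A record with a single nonzero attribute hides that attribute for everyone.
\end{remark}

\section{The Worst-Case Information Rate}\label{sec:rate}

The rate $r_{n,m}$ of \cite{ZLW} is the supremum of $I(X;Z)/np$ over distributions of $X$. We compute it for a finite alphabet. In this section the records need not be independent.

\begin{proposition}\label{prop:rate}
Assume \eqref{eq:regime} and $0\in\cA$, and put $H_0=\log|\cA|$. Then
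\[
\sup I(X;Z)=\min\Big\{H_0np,\ \frac{H_0p^2B}{H_0p+B}\Big\}+o(n^2),
\]
where the supremum is over all distributions on $\cA^{n\times p}$.
\end{proposition}

\begin{proof}
Let $r=\E\dim\spn X\le n$. The row space can be described by its dimension and a basis of records, so $H(\spn X)\le H_0pr+\log(n+1)$. Apply Lemma~\ref{lem:reduction}(b) with $\Theta=V=\spn X$, and again with $\Theta$ constant and $V=\R^p$. This gives
\[
I(X;Z)\le\min\{H_0pr,\ (p-r)B\}+o(n^2).
\]
The minimum is largest at $r^*=\min\{n,\ pB/(H_0p+B)\}$, where it equals $H_0pr^*$, the stated value.

For the lower bound we may assume $r^*\ge\epsilon n$ for a fixed $\epsilon>0$, since otherwise the stated value is $O(\epsilon n^2)$. Let $n'=\lfloor r^*\rfloor$ records be independent and uniform on $\cA^p$, and let the others be zero. Multiplying $Z$ by $\sqrt{n/n'}$ gives model \eqref{eq:model} for $n'$ records, with $B$ replaced by $B-O(m)$. Since $B\ge H_0r^*$, condition \eqref{eq:regime} holds for this model with a larger $\kappa$. Corollary~\ref{cor:aon} gives $I(X;Z)=H_0pr^*+o(n^2)$.
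\end{proof}

\begin{remark}
Adding noise cannot increase information. For $p\asymp n$, letting $B/n$ be a large constant therefore shows that the noiseless release satisfies
\[
\sup\frac{I(X;\Phi X)}{np}\ge H_0\min\{1,p/n\}-o(1),
\]
even when $m=1$ and $\Phi$ is secret. So the $O(m/n)$ bound stated for $\gamma=0$ in Section~5.2 of \cite{ZLW} does not hold in this range. Its derivation assigns the value zero to the differential entropy of a deterministic quantity. Their bound for $\gamma>0$ is unaffected.
\end{remark}

\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:reduction}}

Let $\hh(\cdot)$ denote differential entropy minus that of $\gamma\Delta$. Suppose that $Q$ is independent of $\Delta$, and that its $m$ rows lie in a fixed subspace $V$ and have second moments $n^{O(1)}$. The Gaussian maximum entropy bound gives
\begin{equation}\label{eq:maxent}
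\hh(Q+\gamma\Delta)\le\frac{m\dim V}2\log\big(1+n^{O(1)}\gamma^{-2}\big)\le B\dim V+O(mn\log n).
\end{equation}
In the other direction, the product of the nonzero eigenvalues of the integer matrix $X^TX$ is a positive integer. Hence
\begin{equation}\label{eq:integral}
\hh(Z\mid X)=\frac m2\,\E\log\det\Big(I+\frac{X^TX}{n\gamma^2}\Big)\ge B\,\E\dim\spn X-O(mn\log n).
\end{equation}
Both errors are $O(n^2/\log n)$ by \eqref{eq:regime}.

For (a), reveal $X_{\le\ell}\bmod V$. The component of $\Phi X$ orthogonal to $V$ is then known, and \eqref{eq:maxent} applies to the component in $V$. For (b), write
\[
I(X_{\le\ell};Z\mid X_{>\ell})\le H(\Theta)+\hh(Z\mid\Theta,X_{>\ell})-\hh(Z\mid X),
\]
and use \eqref{eq:maxent} and \eqref{eq:integral}.

For (c), put $\tau=n^{-5}$. Let $\Phi'$ have the law obtained by rounding each entry of $\Phi$ down to a multiple of $\tau$ and adding an independent uniform variable on $[0,\tau)$. This changes the law of an entry by $O(\tau\sqrt n)$ in total variation. We can thus couple $\Phi$ and $\Phi'$, independently of $(X,\Delta)$, so that they differ with probability $O(n^{-5/2})$. Since $X$ takes $e^{O(n^2)}$ values, replacing $(\Phi,Z)$ by $(\Phi',Z')$, where $Z'=\Phi'X+\gamma\Delta$, changes the mutual information in (c) by $O(1)$.

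Expand $\Phi'/\tau=\Gamma+\sum_{s\ge1}q^{-s}\Psi_s$. Here $\Gamma$ is an integer matrix, and the digit matrices $\Psi_s$ have independent entries uniform on $\{0,\dots,q-1\}$. Stack the first $M/m$ digit matrices to form $\Psi$. For $s\le M/m$ we have $q^s\gamma\le1$ and, entrywise,
\[
\lfloor q^sZ'/\tau\rfloor\equiv\Psi_sX+\lfloor R_s\rfloor\pmod q,\qquad
R_s=\sum_{r>s}q^{s-r}\Psi_rX+\frac{q^s\gamma}{\tau}\Delta .
\]
Each entry of $R_s$ has mean absolute value at most $An+n^5$, so its integer part has entropy $O(\log n)$. Therefore
\[
H(\Psi\bar X\mid Z')=O(Mp\log n)=O(n^2/\log n).
\]
In the public case, (c) now follows from
\[
I(X;Z'\mid X_{>\ell},\Phi')\ge H(\Psi\bar X\mid X_{>\ell},\Psi)-H(\Psi\bar X\mid Z').
\]
In the secret case,
\begin{align*}
I(X;Z'\mid X_{>\ell})&=I(X,\Phi';Z'\mid X_{>\ell})-I(\Phi';Z'\mid X)\\
&\ge H(\Psi\bar X\mid X_{>\ell})-H(\Psi\bar X\mid Z')-\hh(Z'\mid X),
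\end{align*}
and \eqref{eq:maxent} bounds the last entropy by $B\,\E\dim\spn X+O(mn\log n)$. \qed

\subsection{Proof of Proposition~\ref{prop:pin}}

The entropic Ruzsa distance between two distributions on $\F_q^p$ is
\[
\rd[\xi;\xi']=H(\xi-\xi')-\tfrac12H(\xi)-\tfrac12H(\xi'),
\]
computed with independent copies. It is symmetric and nonnegative, and satisfies the triangle inequality \cite{GMT}. We identify a set with the uniform distribution on it. For a subspace $G$ we have $\rd[\xi;G]=H(\xi\bmod G)+\frac12(\log|G|-H(\xi))$. Combined with $H(\xi)\le H(\xi\bmod G)+\log|G|$, this gives
\begin{equation}\label{eq:ruzsa}
\big|H(\xi)-\log|G|\big|\le2\rd[\xi;G],\qquad H(\xi\bmod G)\le2\rd[\xi;G].
\end{equation}
We need two published results, both valid in any abelian group.

\begin{theorem}[Green, Manners and Tao {\cite[Proposition 1.2]{GMT}}]\label{thm:gmt}
If $\xi,\xi'$ take finitely many values and $\rd[\xi;\xi']\le\theta$, there is a finite nonempty set $S$ with $\rd[\xi;S]\le6\theta+\log2$ and $|S-S|\le4e^{12\theta}|S|$.
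\end{theorem}

\begin{theorem}[Sanders {\cite[Theorem 1.1]{Sanders}}]\label{thm:sanders}
If $S$ is finite and nonempty and $|S-S|\le K|S|$, then $2S-2S$ contains a set $G+P$ of size at least $\exp(-O(\log^72K))|S|$. Here $G$ is a subgroup and $P$ is a symmetric generalized arithmetic progression of dimension $O(\log^62K)$. The constants are absolute.
\end{theorem}

\begin{lemma}\label{lem:subspace}
If $\xi,\xi'$ take values in $\F_q^p$ and $\rd[\xi;\xi']\le\theta$, there is a subspace $G$ with $\rd[\xi;G]=O\big((1+\theta)n^{6/7}\log q\big)$.
\end{lemma}

\begin{proof}
Apply Theorems~\ref{thm:gmt} and~\ref{thm:sanders} with $K=4e^{12\theta}$. The subgroup $G$ is a subspace, and a progression of dimension $d$ in $\F_q^p$ has at most $q^d$ elements. Hence $\log|G|\ge\log|S|-O((1+\theta)^7\log q)$. The Pl\"unnecke--Ruzsa inequality gives $|S+G|\le|3S-2S|\le K^5|S|$. It follows that $\rd[S;G]$, and hence $\rd[\xi;G]$, is $O((1+\theta)^7\log q)$. Alternatively, $G=\{0\}$ gives distance at most $p\log q$. Take the better choice, and use $\min\{u^7,n\}\le un^{6/7}$ with $u=1+\theta$.
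\end{proof}

We now prove the proposition. The first step adapts the proof of the entropic Balog--Szemer\'edi--Gowers lemma \cite{Tao,GGMT}. Let $Y,Y'$ be conditionally independent copies given $\cT$. Let $\phi,\psi$ be uniform on $\F_q^N$, independent of each other and of $(Y,Y',\cT)$. Since $\chi Y=\chi Y'$,
\[
D:=\phi Y-\psi Y'=(\phi+\chi)Y-(\psi+\chi)Y' .
\]
Thus $D$ is a function of each of the pairs
\[
D_1=(\phi Y,\ \psi Y'),\qquad D_2=\big((\phi+\chi)Y,\ (\psi+\chi)Y'\big).
\]
Condition on $\mathcal C=(\cS,\phi,\psi,\chi)$. Each of the four entries of $D_1$ and $D_2$ has conditional entropy $a(\cS)$. Together they are equivalent to $(\chi Y,\phi Y,\psi Y')$, which has conditional entropy $a(\cS)+2a(\cT)$. By submodularity of entropy,
\[
H(D\mid\mathcal C)\le H(D_1\mid\mathcal C)+H(D_2\mid\mathcal C)-H(D_1,D_2\mid\mathcal C)\le3a(\cS)-2a(\cT).
\]

For a value $t$ of $\cT$ and a vector $v$, let $\nu_{t,v}$ be the law of $vY$ given $\cT=t$. Put $\theta_t=\E_{\phi,\psi}\,\rd[\nu_{t,\phi};\nu_{t,\psi}]$. Then
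\[
\E\theta_{\cT}=H(D\mid\cT,\phi,\psi)-a(\cT)\le3\big(a(\cS)-a(\cT)\big).
\]
For each $t$, choose $v$ with $\E_\psi\,\rd[\nu_{t,v};\nu_{t,\psi}]\le\theta_t$. Lemma~\ref{lem:subspace} then applies to $\nu_{t,v}$ with $\theta=\theta_t$; let $G_t$ be the resulting subspace. By the triangle inequality,
\[
\E_\psi\,\rd[\nu_{t,\psi};G_t]=O\big((1+\theta_t)n^{6/7}\log q\big).
\]
Set $G=G_{\cT}$. Averaging over $t$ and using \eqref{eq:ruzsa} proves (i).

For (ii), let $\psi'$ be $\psi$ with $1$ added to coordinate $i$. Then $\psi'$ is uniform and $y_i=\psi'Y-\psi Y$, so two applications of (i) give $H(y_i\bmod G\mid\psi,\cT)\le2\ve$. The conditioning on $\psi$ can be dropped by independence.

For (iii), split off the residue modulo $G$, and condition the two terms differently:
\begin{align*}
H(\psi Y\mid\cT)&\ge H(\psi Y\bmod G\mid Y,\cT)+H(\psi Y\mid\psi Y\bmod G,\ \psi,\cT)\\
&\ge\E\log\frac{|G+\spn Y|}{|G|}+a(\cT)-\ve .
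\end{align*}
Here we used that $\psi Y$ is uniform on $\spn Y$ given $(Y,\cT)$. Finally, $a(\cT)\ge\E\log|G|-\ve$ by (i). \qed

\subsection{Counting Lattice Points}

For a rational subspace $W\subseteq\R^p$, let $W_\Z=W\cap\Z^p$ and $\hgt(W)=\log\det W_\Z$, with $\hgt(\{0\})=0$. The squared determinant is a positive integer. Thus $\hgt\ge0$, and all minima below are attained. The height is submodular \cite{Grayson}:
\[
\hgt(W\cap W')+\hgt(W+W')\le\hgt(W)+\hgt(W').
\]
For rational $W\subseteq W'$, let $[W'/W]$ be the orthogonal projection of $W'_\Z$ onto $W^\perp$. This is a lattice with log determinant $\hgt(W')-\hgt(W)$. Each of its sublattices has finite index in $[W''/W]$ for some intermediate rational subspace $W''$.

Say that a lattice has \emph{slope at least} $\theta$ if every sublattice $\Lambda'$ satisfies $\log\det\Lambda'\ge\theta\operatorname{rank}\Lambda'$.

\begin{theorem}[Reverse Minkowski theorem {\cite[Theorem 1.2]{RS}}]\label{thm:rm}
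If a lattice $\Lambda$ has rank at most $p$ and slope at least $0$, then $\sum_{y\in\Lambda}e^{-\pi t^2\|y\|^2}\le3/2$, where $t=10(\log p+2)$.
\end{theorem}

Put $\sigma=3\log\log n$.

\begin{corollary}\label{cor:count}
A lattice of rank $d\le p$ and slope at least $\theta$ has at most $\exp\{d(\sigma-\theta)_++O(n/\log n)\}$ points of norm at most $4A\sqrt p$.
\end{corollary}

\begin{proof}
The function $\mu(s)=\sum_ye^{-\pi\|y\|^2/s^2}$ is nondecreasing, and $s^{-d}\mu(s)$ is nonincreasing by Poisson summation. After scaling, Theorem~\ref{thm:rm} gives $\mu(e^\theta/t)\le3/2$. Hence $\mu(e^\sigma/t)\le\frac32e^{d(\sigma-\theta)_+}$. Each point being counted contributes at least $\exp(-16\pi A^2pt^2e^{-2\sigma})=\exp(-O(n/\log n))$ to the last sum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:container}}

Put $\lambda=\omega^2$ and $K=\omega^9$. We first find a rational subspace $W_0$ of small height that accounts for the bounded points of $G$. This step is modeled on the canonical filtration of a lattice \cite{Grayson}. We then describe $W_0$ approximately by a short, greedily chosen list of its points, as in the container method for hypergraphs \cite{BMS,ST}. All real subspaces in this proof are rational.

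\medskip
\noindent{\bf Step 1: a subspace of small height.}
Let $\bar W$ be the reduction of $W_\Z$ modulo $q$; it has the same dimension as $W$. Let $\ex(W)=\dim((\bar W+G)/G)$, and choose $W_0$ to minimize
\[
\hgt(W)-2\sigma\dim W+\lambda\ex(W).
\]
Comparison with $\{0\}$, and with any $W\supseteq W_0$, gives
\begin{gather}
\hgt(W_0)+\lambda\ex(W_0)\le2\sigma p,\label{eq:W0}\\
\hgt(W)-\hgt(W_0)\ge2\sigma\dim(W/W_0)-\lambda\big(\ex(W)-\ex(W_0)\big).\label{eq:above}
\end{gather}
We also claim that for $E\subseteq\cD$ and $W=W_0+\spn E$,
\begin{equation}\label{eq:index}
\bar W_0+\spn{\bar E}\ \text{ has codimension }O(n/\log n)\text{ in }\bar W .
\end{equation}
To see this, choose elements of $E$ that form a basis of $W/W_0$. Together with $(W_0)_\Z$ they generate a lattice of determinant at most $e^{2\sigma p}(2A\sqrt p)^p=e^{O(n\log n)}$. This bounds its index in $W_\Z$. The index is at least $q$ to the power of the codimension in \eqref{eq:index}, and $\log q\ge\log^2n$.

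\medskip
\noindent{\bf Step 2: bounded points lie in few cosets of $W_0$.}
Given $G'$, let $E=\{v\in\cD:\bar v\in G'\}$ and $W_2=W_0+\spn E$. By \eqref{eq:index},
\[
k':=\ex(W_2)-\ex(W_0)\le\dim\big((G+G')/G\big)+O(n/\log n).
\]
Let $W_1$ minimize $\hgt(W)-\sigma\dim W$ subject to $W_0\subseteq W\subseteq W_2$, and put $d_1=\dim(W_1/W_0)$. By this choice and \eqref{eq:above},
\[
\sigma d_1\ge\hgt(W_1)-\hgt(W_0)\ge2\sigma d_1-\lambda k',
\]
so $d_1\le\lambda k'$.

The lattice $[W_2/W_1]$ has slope at least $\sigma$, by the choice of $W_1$. The lattice $[W_1/W_0]$ has slope at least $2\sigma-\lambda$, by \eqref{eq:above} and the bound $\ex(W)-\ex(W_0)\le\dim(W/W_0)$. Apply Corollary~\ref{cor:count} in the first lattice to the points of $E$. Apply it in the second to differences of points of $E$ that lie in a common coset of $W_1$. We conclude that
\begin{equation}\label{eq:step2}
E\text{ meets at most }\exp\{\lambda^2k'+O(n/\log n)\}\text{ cosets of }W_0 .
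\end{equation}

\medskip
\noindent{\bf Step 3: a short description.}
Let $\cD'=\cD-\cD$, and write $f_\mu(W)=\hgt(W)+\mu\dim W$. For $S\subseteq\cD'$, put
\[
g(S)=\min_{W\supseteq S}f_{\lambda+1}(W)\in[0,(\lambda+1)p],
\]
and fix a subspace $U_S$ that minimizes $f_\lambda$ among those containing $S$. Define
\[
\cF=\{U_S:\ S\subseteq\cD',\ |S|\le(\lambda+1)p/K\}.
\]
This family does not depend on $G$, and $\log|\cF|=O(\lambda n^2/K)=O(n^2/\omega^7)$.

Starting from the empty set, add to $S$ any point of $W_0\cap\cD'$ that increases $g$ by at least $K$, until none remains. This takes at most $(\lambda+1)p/K$ steps. Set $U=U(G)=U_S$ for the final set $S$.

Since $S\subseteq U\cap W_0$, we have $f_\lambda(U)\le f_\lambda(U\cap W_0)$. Submodularity gives $\hgt(U\cap W_0)\le\hgt(U)+\hgt(W_0)$. With \eqref{eq:W0}, these imply
\begin{equation}\label{eq:UinW}
\dim\big((U+W_0)/W_0\big)\le\hgt(W_0)/\lambda\le2\sigma p/\lambda=O(n/\omega).
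\end{equation}

\begin{claim}\label{claim:few}
The set $W_0\cap\cD'$ meets at most $\exp(n^{o(1)})$ cosets of $U$.
\end{claim}

\begin{proof}
By the choice of $U$, the scaled lattice $\Lambda=e^\lambda[\R^p/U]$ has slope at least $0$. In particular, its nonzero vectors have norm at least $1$.

Let $v\in W_0\cap\cD'$. The stopping rule provides $W\supseteq S\cup\{v\}$ with
\[
f_{\lambda+1}(W)<g(S)+K\le f_{\lambda+1}(W\cap U)+K .
\]
By submodularity, $f_{\lambda+1}(W+U)-f_{\lambda+1}(U)<K$. The left side equals $\log\det\Lambda_v+\operatorname{rank}\Lambda_v$, where $\Lambda_v=e^\lambda[(W+U)/U]$. Both terms are nonnegative. So the image of $v$ in $\Lambda$ lies in a sublattice of rank less than $K$ and determinant less than $e^K$.

By Minkowski's second theorem, the product of the successive minima of $\Lambda_v$ is at most $R:=K^{K/2}e^K$. Each minimum is at least $1$, and therefore at most $R$. Thus the real span of $\Lambda_v$ is spanned by fewer than $K$ vectors of $\Lambda$ of norm at most $R$.

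Since $K=(\log n)^{0.9}$, we have $R=n^{o(1)}$. By Theorem~\ref{thm:rm}, the lattice $\Lambda$ has at most $\frac32e^{\pi t^2R^2}=\exp(n^{o(1)})$ vectors of norm at most $R$. So there are $\exp(n^{o(1)})$ possible spans. The image of $v$ has norm at most $4Ae^\lambda\sqrt p$. By packing, each span contains at most $(1+8Ae^\lambda\sqrt p)^K=\exp(n^{o(1)})$ points of $\Lambda$ within that radius.
\end{proof}

\medskip
\noindent{\bf Step 4: conclusion.}
Two points of $\cD$ in the same coset of $W_0$ differ by a point of $W_0\cap\cD'$. Property (b) therefore follows from \eqref{eq:step2} and Claim~\ref{claim:few}, since $\lambda^2=\omega^4$ and $\omega^4n/\log n=O(n/\omega)$.

For (a), let $E\subseteq\cD$. Using \eqref{eq:UinW} and then \eqref{eq:index},
\begin{align*}
\dim(U+\spn E)&\le\dim(W_0+\spn E)+O(n/\omega)\\
&\le\dim(\bar W_0+\spn{\bar E})+O(n/\omega)\le\dim(G+\spn{\bar E})+\ex(W_0)+O(n/\omega).
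\end{align*}
By \eqref{eq:W0}, $\ex(W_0)\le2\sigma p/\lambda=O(n/\omega)$. \qed

\section{Discussion}\label{sec:discussion}

To leading order, the number of compressed records and the noise level enter the leakage only through the product $m\log(1/\gamma)$. Publishing fewer rows gives no protection if each row is published with proportionally more digits. What secrecy adds depends on the population through the span of a sample.

Several questions remain. Our error term decays slowly, and we have not tried to optimize it. It exceeds the main term when $\gamma$ is fixed, so Theorem~\ref{thm:main} does not sharpen the $O(m/n)$ rate of \cite{ZLW} in that case. We also do not treat $B\gg n$, except through monotonicity. That range is relevant when $p-n=o(n)$.

The interpolation uses independence of the records. It would be interesting to find a formula for arbitrary distributions on tables, and to remove the condition $p=O(n)$.

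Finally, mutual information is an average and ignores computation. Corollary~\ref{cor:aon}(a) allows $o(p)$ attributes of a record to be exposed, so it is weaker than differential privacy. Corollary~\ref{cor:aon}(b) gives neither exact reconstruction nor an efficient attack. The experience with hidden subset sums suggests that efficient attacks may need much more precision than the threshold found here.

\end{document}
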